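# STABLE SPLITTING METHODS WITH LIMITED MEMORY: EXACT RATES FOR CONSTRAINED VARIATIONAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The splitting prox-penalization algorithm of Attouch, Czarnecki and Peypouquet treats a monotone inclusion with $N$ terms by nonexpansive steps and stores one vector. With suitable parameters, its averages have a restricted gap $O(n^{-1/2})$ after $n$ sweeps. We determine how far this can be improved by equally stable methods that store $D$ vectors. These methods combine resolvents linearly, with coefficients that may vary in time. Each round calls each operator at most once, commutes with translations, and is nonexpansive for all monotone data. The output is an average of the iterates, kept in a separate accumulator.

For fixed $N\ge2$ and $D\ge 1$, the best worst-case gap after a prescribed number $n$ of rounds has exact order $n^{-1/2}$ if $N>2^D$. Otherwise its exact order is
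$$n^{-2^{\ell-1}/(2^\ell-1)},$$
where $\ell$ is the least number of positive integers $k_j$ with $\prod k_j\ge N$ and $\sum(k_j-1)\le D$. The same exponents govern the values of sums of Lipschitz convex functions. The lower bound comes from $N$ paraboloids in $\mathbb R^N$, and holds even if the coefficients are chosen with full knowledge of the data. A nested reflection algorithm attains the exponents above $1/2$.

## Introduction

Consider maximal monotone operators $A_1,\dots,A_M$ on a real Hilbert space $\mathcal H$, a closed convex set $C$ with normal cone $\mathcal N_C$, and the problem
$$A_1x+\dots+A_Mx+\mathcal N_C(x)\ni0. \tag{1}$$
Given a penalty $\Psi$ for $C$, the algorithm of [4, Attouch, Czarnecki and Peypouquet], which extends that of [12, Passty], is
$$x_n=(I+\lambda_n\beta_n\partial\Psi)^{-1}(I+\lambda_nA_M)^{-1}\cdots(I+\lambda_nA_1)^{-1}x_{n-1}. \tag{2}$$
It keeps a single vector, whatever the value of $M$. Its steps are also nonexpansive, and this is the source of the robustness results in [4, Section 5]. We ask how much speed is compatible with these two features.

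Set $N=M+1$ and regard $\mathcal N_C$ as an operator $A_N$. More generally, let $A_1,\dots,A_N$ be any maximal monotone operators. We measure accuracy in two situations, both involving given numbers $R,V>0$.

**1. Monotone inclusions.** Define
$$\operatorname{Gap}(x)=\sup\Big\{\Big\langle\sum_{i=1}^N v_i,\,x-u\Big\rangle:\ \|u-x_0\|\le R,\ v_i\in A_iu,\ \|v_i\|\le V\Big\}. \tag{3}$$
If $\sum A_i$ is maximal monotone, its zeros are the points whose gap is nonpositive for all $R$ and $V$. The inner product in (3) is the quantity estimated in the proof of the ergodic theorem [4, Theorem 3.9]. Over $n$ sweeps, that estimate gives the order $RV/\sqrt n$, provided the steps are tuned to $n$ and the penalty is strong enough. $\square$

**2. Convex minimization.** If $A_i=\partial\Phi_i$, with $\Phi_i$ convex and $V$-Lipschitz, define
$$\operatorname{Err}(x)=\sum_i\Phi_i(x)-\min_{\|u-x_0\|\le R}\sum_i\Phi_i(u).\qquad\square$$

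Lower bounds on the memory of resolvent splittings were obtained in [14, Ryu] for $N=3$ and in [10, Malitsky and Tam] for all $N$. They show that a fixed-point iteration which calls each resolvent once and encodes the solutions exactly must store $N-1$ vectors. Extensions are given in [1, Aragón-Artacho, Boţ and Torregrosa-Belén] and [11, Morin, Banert and Giselsson]. For families of nonexpansive splittings, see [6, Bredies, Chenchene and Naldi] and [17, Tam]. These works give no rate below the threshold $N-1$, although (2) shows that varying coefficients permit ergodic convergence there. With unlimited memory, the optimal order for $\operatorname{Err}$ in high dimension is $1/n$, by [18, Woodworth and Srebro].

We study *stable methods with $D$ stored vectors*, defined by hypothesis $(\mathbf S)$ in Section 1. Put
$$\Pi(D,j)=\max\Big\{k_1\cdots k_j:\ k_1,\dots,k_j\ge1\text{ integers},\ \sum_i(k_i-1)\le D\Big\},\qquad \Pi(D,0)=1.$$
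Thus $\Pi(D,1)=D+1$, and $\Pi(D,j)=2^D$ for $j\ge D$. Let
$$\ell=\inf\{j:\Pi(D,j)\ge N\},\qquad \alpha=\frac1{2-2^{1-\ell}}. \tag{4}$$
When $N>2^D$, this means $\ell=\infty$ and $\alpha=1/2$. The results fall into three groups, with constants depending only on $N$ and $D$.

- **A.** For every $n$ there is a problem of the form (1) in $\mathbb R^N$ on which every such method has gap at least $c_1RVn^{-\alpha}$ after $n$ rounds. The same bound holds for $\operatorname{Err}$ on a sum of distance functions (Theorem 2.3 and Corollary 2.4).
- **B.** For every $n$ there is such a method, tuned to $n$ and $R/V$, for which both criteria are at most $c_2RVn^{-\alpha}$ on all problems (Theorem 3.3 and Corollary 3.4).
- **C.** Consequently, the order $n^{-1/2}$ guaranteed by (2) can be improved by a stable method with $D$ stored vectors if, and only if, $D\ge\log_2(M+1)$.

The optimal exponents are therefore $1,\frac23,\frac47,\frac8{15},\dots$ and their limit $\frac12$. They come from a recursion between time scales that also occurs in batched bandit problems [13, Perchet, Rigollet, Chassang and Snowberg].

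Section 1 describes the methods and derives a dissipation inequality. Sections 2 and 3 prove the lower and upper bounds. Section 4 gives examples. Section 5 treats numerical errors and shows that the lower bound needs the stability assumption.

## 1. Preliminaries

### 1.1. A measure of the distance to a graph

For $u,v\in\mathcal H$ and $A$ maximal monotone, set
$$\Delta_A(u,v)=\sup\{\langle v-g,y-u\rangle: g\in Ay\}.$$
This is the Brézis–Haraux function, used for penalized dynamics in [3, Attouch, Cabot and Czarnecki]. It is nonnegative, and it vanishes if $v\in Au$. The subgradient inequality gives
$$\Delta_{\partial\Phi}(u,v)\le\Phi(u)+\Phi^*(v)-\langle v,u\rangle. \tag{5}$$

Real matrices act on tuples of vectors of $\mathcal H$ by linear combinations. We write $x\otimes y$ for the operator $\varphi\mapsto\langle y,\varphi\rangle x$.

### 1.2. Standing assumptions

Fix $N\ge2$ and $D\ge1$. A *state* is an element $z=(z^1,\dots,z^D)$ of the Hilbert product $\mathcal H^D$. Its first component $x=z^1$ is the *iterate*. Let $e=(1,0,\dots,0)\in\mathbb R^D$.

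A *round* selects distinct indices $i_1,\dots,i_m$ and maps $z$ to $z^+$ by
$$y_k=p_k^{\top}z-\sum_{l\le k}L_{kl}g_l,\quad g_k\in A_{i_k}y_k\quad(1\le k\le m),\qquad z^+=\Theta z-Hg. \tag{6}$$
Here $p_k\in\mathbb R^D$, $L_{kk}>0$, $\Theta\in\mathbb R^{D\times D}$ and $H\in\mathbb R^{D\times m}$. Each $y_k$ requires one evaluation of $(I+L_{kk}A_{i_k})^{-1}$. Every procedure built from linear combinations and at most one resolvent of each operator has this form.

A *stable method* performs $n$ rounds, possibly all different, subject to the following hypothesis $(\mathbf S)$.

- $(S_1)$ In each round, $\Theta e=e$ and $p_k^\top e=1$ for all $k$.
- $(S_2)$ For each round, the map $z\mapsto z^+$ is nonexpansive in every Hilbert space and for all maximal monotone operators.
- $(S_3)$ The initial state is $(x_0,0,\dots,0)$. The output $\bar x$ is a convex combination of $x_0,\dots,x_n$.

We comment on each condition.

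$(S_1)$: Translating the operators and the iterate translates the next iterate, and leaves the other components unchanged. This excludes anchoring to a point that is not stored.

$(S_2)$: This is the dissipation property [4, (29)]. Any Euclidean norm on $\mathbb R^D$ and any unit vector $e$ may be used, since a change of basis restores our convention. For instance, one may take $e=(1,\dots,1)$ with the squared norm $\frac1D\sum\|z^l\|^2$, and the iterate is then the mean. In this way the class includes the barycenter scheme of [4, Section 4.2] and the iteration of [10].

$(S_3)$: The accumulator holding $\bar x$ is never read during the iteration, and is not counted in $D$. Workspace inside a round is not counted either, as in [10, 14].

### 1.3. A tool for exploiting stability

The next lemma uses the Gram matrix argument of performance estimation; see [15, Ryu, Taylor, Bergeling and Giselsson]. For $(\zeta,\gamma)\in\mathbb R^D\times\mathbb R^m$, write $y_k(\zeta,\gamma)=p_k^\top\zeta-\sum_{l\le k}L_{kl}\gamma_l$.

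**Lemma 1.1.** *If a round satisfies $(S_1)$ and $(S_2)$, there are $\mu_1,\dots,\mu_m\ge0$ such that the quadratic form*
$$q(\zeta,\gamma)=|\zeta|^2-|\Theta\zeta-H\gamma|^2-2\sum_k\mu_k\gamma_ky_k(\zeta,\gamma)$$
*is nonnegative. Moreover, $x^+=x-\sum_k\mu_kg_k$, and for $0\le k\le m$,*
$$\Big(e^\top\zeta-\sum_{l\le k}\mu_l\gamma_l\Big)^2\le|\zeta|^2-2\sum_{l\le k}\mu_l\gamma_ly_l(\zeta,\gamma). \tag{7}$$

*Proof.* Let $Q_0$ and $Q_k$ be the symmetric matrices of the forms $|\zeta|^2-|\Theta\zeta-H\gamma|^2$ and $2\gamma_ky_k(\zeta,\gamma)$. Any positive semidefinite matrix $\Gamma$ of order $D+m$ is the Gram matrix of some tuple $(z,g)$.

Suppose $\operatorname{tr}(Q_k\Gamma)\ge0$ for all $k\ge1$. Then each set $\{(0,0),(y_k,g_k)\}$ is monotone, and extends to a maximal monotone operator $A_{i_k}$. For these operators the round maps $0$ to $0$ and $z$ to $\Theta z-Hg$. Hence $(S_2)$ gives $\operatorname{tr}(Q_0\Gamma)\ge0$.

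The constraints hold strictly for $\zeta=e$ and small positive $\gamma_k$. The multiplier theorem under Slater's condition, applied on the positive semidefinite cone, gives $\mu_k\ge0$ with $Q_0-\sum\mu_kQ_k\succeq0$.

Since $q(e,0)=0$, the vector $(e,0)$ lies in the kernel of $q$. This says that
$$e^\top(\Theta\zeta-H\gamma)=e^\top\zeta-\sum_k\mu_k\gamma_k,$$
which is the formula for $x^+$. To obtain (7), apply $q\ge0$ after replacing $\gamma_{k+1},\dots,\gamma_m$ by zero. This does not change $y_1,\dots,y_k$. $\blacksquare$

## 2. The lower bound

### 2.1. A family of paraboloids

Let $a_1,\dots,a_N$ be the unit vertices of a regular simplex centered at the origin of $E=\mathbb R^{N-1}$. Up to a factor, their only linear relation is $\sum a_i=0$. Take $\mathcal H=\mathbb R\times E$, and let $P$ be the projection onto $E$.

Let $K>0$ be a constant to be chosen later. For $0<\varepsilon\le1$, set $r=K\varepsilon$ and
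$$\chi_i(s,b)=\langle a_i,b\rangle+\frac{|b|^2}{2r}+\varepsilon(1-s),\qquad C_i=\{\chi_i\le0\}. \tag{8}$$
Summing over $i$ shows that $\bigcap C_i\subset\{s\ge1\}$. The intersection contains $u^*=(1,0)$, and has $(2,0)$ in its interior.

We only use the following property of the operators.

$(\mathbf P)$ *If $g\in A_iy$, there are $\hat y\in\mathcal H$ and $t,\rho\ge0$ with $g=t\nabla\chi_i(\hat y)$, $t\chi_i(\hat y)=0$ and $y=\hat y+\rho g$.*

It holds for $\mathcal N_{C_i}$, and for the subdifferential of any positive multiple of $\operatorname{dist}(\cdot,C_i)$ or $\operatorname{dist}(\cdot,C_i)^2$. Indeed, when $g\ne0$ one takes for $\hat y$ the projection of $y$ onto $C_i$. In this section the operators may change between rounds, as long as $(\mathbf P)$ holds. Arbitrary penalty parameters are therefore covered.

With $b=P\hat y$, property $(\mathbf P)$ gives
$$Pg=t\Big(a_i+\frac br\Big),\qquad \langle g,y\rangle=t\Big(\frac{|b|^2}{2r}-\varepsilon\Big)+\rho\|g\|^2. \tag{9}$$

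Run $n$ rounds from $x_0=0$, with states $z_0,\dots,z_n$. Number all the evaluations consecutively by $k$. Attach to them the numbers $\mu_k$ of Lemma 1.1 and the quantities $t_k,\rho_k,b_k$ of (9). Define
$$T=\sum_k\mu_kt_k,\qquad \xi_k=-\sum_{l\le k}\mu_lPg_l,\qquad G_j=\sum_{l=1}^DPz_j^l\otimes Pz_j^l.$$
The operator $G_j$ on $E$ has rank at most $D$. Let $\mathcal B_j$ be the ellipsoid with support function $\varphi\mapsto\langle G_j\varphi,\varphi\rangle^{1/2}$.

**Lemma 2.1.** *Under $(\mathbf S)$ and $(\mathbf P)$, there are $\omega_1,\dots,\omega_n\ge0$ such that:*

i) *$\|x_n\|^2\le2\varepsilon T$ and $\sum_k\mu_kt_k|b_k|\le\sqrt{2K}\,\varepsilon T$.*

ii) *$\|G_j-G_{j-1}\|\le\omega_j$ and $\sum_j\omega_j\le(4+2\sqrt{2K})\,\varepsilon T$.*

iii) *If evaluation $k$ belongs to round $j$, then $\xi_{k-1}$ and $\xi_k$ are within distance $\sqrt{\omega_j}$ of $\mathcal B_{j-1}$.*

*Proof.* Write $\sum^{(j)}$ for a sum over the evaluations of round $j$. Apply $q\ge0$ to the inner products of $z_{j-1}^l$ and $g_k$ with an arbitrary vector. This shows that
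$$S_j=\sum_lz_{j-1}^l\otimes z_{j-1}^l-\sum_lz_j^l\otimes z_j^l-{\sum}^{(j)}\mu_k(g_k\otimes y_k+y_k\otimes g_k)$$
is positive semidefinite. Take traces, sum over $j$, and use (9):
$$\|z_n\|^2+\sum_j\operatorname{tr}S_j+\frac1r\sum_k\mu_kt_k|b_k|^2+2\sum_k\mu_k\rho_k\|g_k\|^2=2\varepsilon T. \tag{10}$$
Together with the Cauchy–Schwarz inequality, this proves i).

Set $\omega_j=\operatorname{tr}S_j+2\sum^{(j)}\mu_k|Pg_k|\,|Py_k|$. The definition of $S_j$ gives $\|G_j-G_{j-1}\|\le\omega_j$. Since
$$|Pg_k|\,|Py_k|\le t_k|b_k|+t_k|b_k|^2/r+\rho_k\|g_k\|^2,$$
the bound on $\sum\omega_j$ follows from (10) and i).

At the start of round $j$, the current value of $\xi$ is $Px_{j-1}$. For a unit vector $\varphi\in E$ and $\xi\in\{\xi_{k-1},\xi_k\}$, inequality (7) therefore gives $\langle\xi,\varphi\rangle^2\le\langle G_{j-1}\varphi,\varphi\rangle+\omega_j$. Comparison with the support function of $\mathcal B_{j-1}$ proves iii). $\blacksquare$

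### 2.2. Walks inside ellipsoids of low rank

When $K$ is large, the points $\xi_k$ move nearly along the directions $-a_i$. They also stay close to an ellipsoid of rank at most $D$ that changes little. We now show that such a walk must turn often. Total variation is denoted by $\operatorname{Var}$.

**Lemma 2.2.** *There is $\eta=\eta(N,D)\in(0,1]$ with the following property. Let $n\ge1$ and $Q>0$. Let $\iota$, $G$ and $X$ be right-continuous functions on $[0,1)$ such that:*

a) *$\iota$ takes values in $\{1,\dots,N\}$ and is piecewise constant, with at most $n$ jumps;*

b) *$G(t)$ is positive semidefinite on $E$, of rank at most $D$, and $\|G(0)\|+\operatorname{Var}G\le Q$;*

c) *$X(t)\in E$, and $\langle X(t),\varphi\rangle^2\le\langle G(t)\varphi,\varphi\rangle$ for all $\varphi\in E$;*

d) *the function $Y(t)=X(t)+\int_0^ta_{\iota(s)}\,ds$ satisfies $\operatorname{Var}Y\le\eta$.*

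*Then $nQ^{1-2^{-\ell}}\ge\eta$.*

*Proof.* Otherwise there is a sequence of counterexamples with $\eta\to0$ and $nQ^{1-2^{-\ell}}\to0$. In particular, $Q\to0$ and $nQ\to0$. We omit the index of this sequence and take all limits along a fixed free ultrafilter. We write $a\ll b$ if $a/b\to0$, and $a=O(b)$ if $a/b$ has a finite limit. For $a\ge0$ and $b>0$, exactly one of $a=O(b)$ and $a\gg b$ holds.

**Step 1: windows.** Consider the measure
$$\nu=\frac{|dG|}Q+\frac{|dY|}\eta+\frac1n\sum_{\text{jumps }t\text{ of }\iota}\delta_t,$$
whose mass is at most $3$. A *window* is a sequence of half-open dyadic intervals $I\subset[0,1)$ with $|I|\gg Q$ and $\nu(I)=O(|I|)$. Its *frequency vector* $f(I)\in\mathbb R^N$ is given by
$$f_i(I)=\lim\frac{|\{t\in I:\iota(t)=i\}|}{|I|}.$$

Let $\sigma_1(t)\ge\dots\ge\sigma_{N-1}(t)$ be the square roots of the eigenvalues of $G(t)$, and put $\sigma_N(t)=0$. Choose $t\in I$. Let $d(I)\le D$ be the number of indices $j$ with $\sigma_j(t)^2\gg Q|I|$. Let $F(I)$ be the set of limits of bounded sequences $\varphi$ in $E$ such that
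$$\langle G(t)\varphi,\varphi\rangle=O(Q|I|).$$
The oscillation of $G$ on $I$ is $O(Q|I|)$, so neither definition depends on $t$. Diagonalizing $G(t)$ shows that $F(I)$ is spanned by the limits of the orthonormal eigenvectors of index greater than $d(I)$. Hence
$$W(I)=\Big\{f\in\mathbb R^N:\ \sum_if_ia_i\perp F(I)\Big\}$$
has dimension $d(I)+1$. If $J\subset I$ are windows, then $F(J)\subset F(I)$, so $W(I)\subset W(J)$.

**Step 2: passing to a smaller window.** *Let $I$ be a window, let $f_i(I)>0$, and let $\Lambda\to\infty$. There is a window $J\subset I$ such that*
$$f_i(J)>0,\qquad f(J)\in W(I),\qquad |J|\le\Lambda\sqrt{Q|I|}, \tag{11}$$
*and such that either $n|J|\to0$ or $d(J)>d(I)$.*

Put $\vartheta=f_i(I)/3$, and choose a constant $\kappa$ with $\nu(I)\le\kappa\vartheta|I|$. Call a dyadic subinterval $J\subset I$ bad if $\nu(J)>\kappa|J|$, or if $\iota=i$ on a proportion of $J$ smaller than $\vartheta$. The maximal bad intervals of either kind are disjoint. So each kind covers a part of $\{\iota=i\}$ of measure at most $\vartheta|I|$. Hence some $t\in I$ lies in no bad interval.

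Let $\sigma=\max\{\sigma_{d(I)+1}(t),Q\}$. Then $\sigma=O(\sqrt{Q|I|})$, and so $\sigma\ll|I|$. Choose $\Lambda'\to\infty$ slowly enough that
$$\Lambda'\sigma\ll|I|,\qquad\Lambda'\ll\Lambda,\qquad\Lambda'nQ\to0.$$
If $\sigma\gg Q$, require also $\Lambda'Q\ll\sigma$. Let $J$ be the dyadic interval containing $t$ with $\Lambda'\sigma\le|J|<2\Lambda'\sigma$. It is a window contained in $I$, and it has the first and third properties in (11).

Let $\varphi$ be a unit eigenvector of $G(t)$ of index greater than $d(I)$. By c),
$$\sup_{s\in J}|\langle X(s),\varphi\rangle|\le(\sigma^2+Q\nu(J))^{1/2}\ll|J|.$$
The oscillation of $Y$ on $J$ is at most $\eta\nu(J)\ll|J|$. Hence $|\int_J\langle a_{\iota(s)},\varphi\rangle\,ds|\ll|J|$, which proves $f(J)\in W(I)$.

If $\sigma=O(Q)$, then $n|J|=O(\Lambda'nQ)\to0$. Otherwise $\sigma=\sigma_{d(I)+1}(t)$ and $Q|J|\ll\sigma^2$, so $d(J)>d(I)$.

**Step 3: depth.** For an integer $j\ge0$, say that a window $I$ *has depth $j$* if
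$$nQ\,(|I|/Q)^{2^{-j}}\to0\qquad\text{or}\qquad d(I)+j>D.$$
If $I$ has depth $0$, then $n|I|\to0$. The number of jumps of $\iota$ in $I$ is at most $n\nu(I)\to0$. So $f(I)$ is a coordinate vector.

If $I$ has depth $j\ge1$, the window $J$ in Step 2 can be chosen of depth $j-1$. Under the first alternative, this follows from $|J|/Q\le\Lambda(|I|/Q)^{1/2}$ when $\Lambda$ grows slowly enough. Under the second, either $d(J)+j-1>D$, or else $nQ(|J|/Q)^{2^{1-j}}\le n|J|\to0$.

**Step 4: vectors with small support.** *Let $I$ have depth $j$. Let $W$ be a subspace of dimension $d+1$ with $f(I)\in W\subset W(I)$. Let $U$ be a set of indices that does not contain $\operatorname{supp}f(I)$. Then some $f\in W$ satisfies*
$$1\le|\operatorname{supp}f\setminus U|\le\Pi(D-d,j).$$

We use induction on $j$. For $j=0$, take $f=f(I)$. For $j\ge1$, set
$$k=d(I)-d+1,\qquad \Pi'=\Pi(D-d(I),j-1),$$
so that $k\Pi'\le\Pi(D-d,j)$.

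Start with $U_0=U$. For $l=1,\dots,k$, as long as there is an index $i\in\operatorname{supp}f(I)\setminus U_{l-1}$, take a window $J$ of depth $j-1$ satisfying (11). The induction hypothesis, applied to $J$, $W(I)$ and $U_{l-1}$, gives $f^l\in W(I)$ with
$$1\le|\operatorname{supp}f^l\setminus U_{l-1}|\le\Pi'.$$
Put $U_l=U_{l-1}\cup\operatorname{supp}f^l$.

If this procedure stops before producing $k$ vectors, then $f=f(I)$ has the required property. Otherwise, the restrictions of $f^1,\dots,f^k$ to the complement of $U$ are linearly independent, because each has a new nonzero coordinate. As $W$ has codimension $k-1$ in $W(I)$, it contains a nontrivial combination of these vectors. The support of that combination outside $U$ is nonempty and has at most $k\Pi'$ elements.

**Step 5: conclusion.** The interval $I_0=[0,1)$ is a window. By b), $d(I_0)=0$, so $W(I_0)=\mathbb R(1,\dots,1)$. It has depth $j$, where $j=\ell$ if $\ell<\infty$ and $j=D+1$ otherwise.

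Steps 2 and 3 give a window $J$ of depth $j-1$ with $f(J)\in W(I_0)$. Apply Step 4 to $J$, with $W=W(I_0)$ and $U=\emptyset$. Every nonzero vector of $W(I_0)$ has full support, so $N\le\Pi(D,j-1)$. This contradicts (4). $\blacksquare$

### 2.3. The number of rounds

From now on, $K=8/\eta^2$ in (8).

**Theorem 2.3** (Type **A**). *There is $c=c(N,D)\in(0,1]$ with the following property. Let $0<\varepsilon\le1$, assume $(\mathbf S)$ and $(\mathbf P)$, and let $x_0=0$. If the first coordinate of $x_n$ is at least $1/2$, then*
$$n\ge c\,\varepsilon^{-(2-2^{1-\ell})}.$$
*The rounds may be chosen using any information about the operators and the previous states.*

*Proof.* Lemma 2.1 i) gives $T\ge1/(8\varepsilon)$. Therefore
$$\frac1{T^2}\sum_j\omega_j\le Q:=8(4+2\sqrt{2K})\,\varepsilon^2.$$
Divide $[0,1)$ into consecutive half-open intervals of lengths $\mu_kt_k/T$. Empty intervals can be discarded, since $\xi_k=\xi_{k-1}$ for them.

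Consider the interval of an evaluation $k$ that belongs to round $j$. On it, set $\iota=i_k$ and $G=G_{j-1}/T^2$. Let $\xi(\cdot)$ be affine from $\xi_{k-1}/T$ to $\xi_k/T$. Let $X(\cdot)$ be affine between the projections of these two points onto $\mathcal B_{j-1}/T$.

Conditions a), b) and c) of Lemma 2.2 hold, with $Nn$ in place of $n$. By (9) and Lemma 2.1 i),
$$\operatorname{Var}\Big(\xi+\int_0^\cdot a_\iota\Big)=\frac1{rT}\sum_k\mu_kt_k|b_k|\le\sqrt{2/K}=\frac\eta2.$$
On each interval, $X-\xi$ is affine and has norm at most $\sqrt{\omega_j}/T$, by Lemma 2.1 iii). Counting the jumps as well, we get
$$\operatorname{Var}(X-\xi)\le\frac{4N}T\sum_j\sqrt{\omega_j}\le4N\sqrt{nQ}.$$
Thus either $4N\sqrt{nQ}>\eta/2$, or d) holds and Lemma 2.2 gives $NnQ^{1-2^{-\ell}}\ge\eta$. Since $Q$ is a constant multiple of $\varepsilon^2$ and $\varepsilon\le1$, each alternative gives the claimed bound.

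The argument involves only the rounds actually performed, so it does not depend on how they were selected. $\blacksquare$

**Corollary 2.4.** *There is $c_1=c_1(N,D)>0$ such that, for all $n\ge1$ and $R,V>0$, there are closed convex sets $C_1,\dots,C_N\subset\mathbb R^N$, with a common interior point, for which every stable method with $n$ rounds and $x_0=0$ satisfies:*

i) *$\operatorname{Gap}(\bar x)\ge c_1RVn^{-\alpha}$ when $A_i=\mathcal N_{C_i}$. This remains true if the method calls $\beta_j\partial\Psi$ in place of $\mathcal N_{C_N}$, where $\Psi=\frac12\operatorname{dist}(\cdot,C_N)^2$ and the $\beta_j>0$ are arbitrary.*

ii) *$\operatorname{Err}(\bar x)\ge c_1RVn^{-\alpha}$ when $\Phi_i=V\operatorname{dist}(\cdot,C_i)$.*

*Proof.* By scaling, assume $R=V=1$. Take the sets (8) with $\varepsilon=(c/(2n))^\alpha$. By Theorem 2.3, all of $x_0,\dots,x_n$ have first coordinate below $1/2$. So does $\bar x=(\bar s,\bar b)$.

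The unit vector $v_i=(-\varepsilon,a_i)/\sqrt{1+\varepsilon^2}$ is normal to $C_i$ at $u^*$. It is also a subgradient of $\operatorname{dist}(\cdot,C_i)$ there. Both criteria are therefore at least
$$\Big\langle\sum_iv_i,\bar x-u^*\Big\rangle=\frac{N\varepsilon(1-\bar s)}{\sqrt{1+\varepsilon^2}}\ge\frac\varepsilon2. \tag{12}$$
$\blacksquare$

## 3. Nested reflection algorithm

In this section $u,v_1,\dots,v_N$ are arbitrary vectors. They enter the estimates but not the algorithms. Write
$$\Delta_i=\Delta_{A_i}(u,v_i),\qquad v_S=\sum_{i\in S}v_i,\qquad w=\sum_{i=1}^Nv_i.$$

### 3.1. Approximate reflections for a sum

Let $S$ be a nonempty set of indices and let $h>0$. An *$(S,h)$-block* of *width* $d$ is a finite sequence of rounds on $\mathcal H^d$ that maps $(x,0,\dots,0)$ to $(x^+,0,\dots,0)$. Each round must satisfy $(S_1)$ and $(S_2)$ and use a single evaluation. The *length* of the block is its number of rounds. It has *defect* $\theta$ if, for all operators and all $x,u,v_i$,
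$$\|x^+-u+hv_S\|^2\le\|x-u-hv_S\|^2+\theta h^2\sum_{i\in S}\|v_i\|^2+4h\sum_{i\in S}\Delta_i. \tag{13}$$

For $S=\{i\}$, the reflection $2(I+hA_i)^{-1}-I$ is a block of width $1$, length $1$ and defect $0$. Indeed, $x=y+hg$ and $x^+=y-hg$ with $g\in A_iy$. The difference of the two squares in (13) is then $4h\langle v_i-g,y-u\rangle$.

Let $z\in\mathcal H^k$ and $p\in\mathbb R^k$, with $p^\top e=1$. To *apply a block along $p$*, run it on $x=p^\top z$ and replace $z$ by $z+p\,(x^+-x)/|p|^2$.

**Lemma 3.1.** *Applying a block of width $d$ along $p$ can be done by the same number of rounds on $\mathcal H^{k+d-1}$, each satisfying $(S_1)$ and $(S_2)$.*

*Proof.* Append a variable $z'\in\mathcal H^{d-1}$, initially zero. Let each round of the block act on $(p^\top z,|p|z')$, and leave unchanged the component $z^\perp$ of $z$ orthogonal to $p$. The identity
$$\|z\|^2+\|z'\|^2=\|z^\perp\|^2+|p|^{-2}\|(p^\top z,|p|z')\|^2$$
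gives $(S_2)$. The condition $p^\top e=1$ gives $(S_1)$. $\blacksquare$

The next construction moves a simplex by reflecting one vertex at a time. This motion is familiar from direct search [16, Spendley, Hext and Himsworth]. Here it takes place in the space of coefficients.

**Lemma 3.2.** *Let $S$ be the disjoint union of nonempty sets $S_1,\dots,S_k$, with $k\ge2$. Suppose that, for all $j$ and $h$, there is an $(S_j,h)$-block of width at most $d$, length at most $n$ and defect $\theta$. Then, for all $h>0$ and all integers $m\ge1$, there is an $(S,h)$-block of width at most $d+k-1$, length at most $kmn$ and defect*
$$3Nm^{-2}(N+m\theta).$$

*Proof.* Set $\phi=\pi/(2m)$ and $\kappa=2(k-1)(1-\cos\phi)\le3N/m^2$. Let $\Omega$ be the adjacency matrix of the star on $\{1,\dots,k\}$ with center $1$. Put
$$\Lambda=\operatorname{diag}(k-1,1,\dots,1),\qquad B=\Lambda-(\cos\phi)\,\Omega.$$
The matrix $\Lambda^{-1/2}\Omega\Lambda^{-1/2}$ has the simple eigenvalue $1$, with eigenvector $\Lambda^{1/2}\mathbf 1$. Its other eigenvalues are $-1$ or $0$. Since $\cos\phi\ge0$ and $\Lambda\succeq I$, its spectral decomposition gives
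$$\kappa B^{-1}=\mathbf 1\mathbf 1^\top+\Xi^\top\Xi,\qquad\Xi\in\mathbb R^{(k-1)\times k},\qquad\|\Xi\|^2\le\kappa.$$
Let $Z_j=h(1,\Xi_j)\in\mathbb R^k$, where $\Xi_j$ is the $j$-th column of $\Xi$. These vectors form a basis with Gram matrix $h^2\kappa B^{-1}$. The dual basis is $Z_j^*=(h^2\kappa)^{-1}\sum_lB_{jl}Z_l$.

Reflecting $Z_j$ in the hyperplane spanned by the other vectors replaces it by
$$Z_j^+=Z_j-\frac{2Z_j^*}{|Z_j^*|^2}=Z_j-\frac2{B_{jj}}\sum_lB_{jl}Z_l. \tag{14}$$
This preserves the Gram matrix, and $|Z_j-Z_j^+|=2h\sqrt{\kappa/B_{jj}}\le2h\sqrt\kappa$.

Perform these reflections in the order $j=1,\dots,k$, and repeat the cycle $m$ times in all. To follow the first coordinates, set
$$\tau_l=h\,\frac{\cos((l-\frac12)\phi)}{\cos(\phi/2)}.$$
Then $\tau_0=\tau_1=h$, $\tau_{2m}=\tau_{2m+1}=-h$, and $\tau_{l+1}=2\tau_l\cos\phi-\tau_{l-1}$. By (14), the first coordinate of $Z_1$ takes the values $\tau_0,\tau_2,\dots,\tau_{2m}$. For $j\ge2$, that of $Z_j$ takes the values $\tau_1,\tau_3,\dots,\tau_{2m+1}$. Moreover,
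$$\tau_{l-1}-\tau_{l+1}=\frac{2h\sin((l-\frac12)\phi)\sin\phi}{\cos(\phi/2)}>0\qquad(1\le l\le2m).$$
Each reflection can thus be written $Z_j^+=Z_j-\mu p$, with $\mu>0$ and $p^\top e=1$. For each $j$, the $m$ numbers $\mu$ add up to $2h$.

We can now define the block. Start from $z=(x,0,\dots,0)\in\mathcal H^k$. For each reflection, apply an $(S_j,h')$-block along $p$, where $h'=\mu|p|^2/2$. At the end, set all components but the first to zero. This is an orthogonal projection fixing $e$, and it can be merged into the last round. Lemma 3.1 gives the width and the length.

To estimate the defect, compare $z$ with the moving reference state
$$\tilde z=eu+\sum_jZ_jv_{S_j}.$$
Initially,
$$\|z-\tilde z\|^2\le\|x-u-hv_S\|^2+\kappa Nh^2\sum_{i\in S}\|v_i\|^2.$$
During a reflection of $Z_j$, we have $p^\top Z_l=0$ for $l\ne j$, and $p^\top Z_j=h'=-p^\top Z_j^+$. So $p^\top\tilde z$ changes from $u+h'v_{S_j}$ to $u-h'v_{S_j}$. The components of $z$ and $\tilde z$ orthogonal to $p$ do not change. By (13), $\|z-\tilde z\|^2$ increases by at most
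$$\frac1{|p|^2}\sum_{i\in S_j}\big(\theta h'^2\|v_i\|^2+4h'\Delta_i\big)\le\sum_{i\in S_j}\big(\theta\kappa h^2\|v_i\|^2+2\mu\Delta_i\big),$$
because $h'/|p|=\mu|p|/2\le h\sqrt\kappa$.

At the end, the first component of $\tilde z$ is $u-hv_S$. Adding the increments proves (13) with defect $\kappa(N+m\theta)$. $\blacksquare$

### 3.2. The ergodic estimate

**Theorem 3.3** (Type **B**). *There is $c_2=c_2(N,D)$ with the following property. For all $n\ge1$ and $R,V>0$, there is a stable method with $D$ stored vectors and at most $n$ rounds such that*
$$\langle w,\bar x-u\rangle\le c_2RVn^{-\alpha}+\sum_{i=1}^N\Delta_i \tag{15}$$
*for all maximal monotone operators, whenever $\|u-x_0\|\le R$ and $\|v_i\|\le V$. Its coefficients depend only on $N$, $D$, $n$ and $R/V$.*

*Proof.* **The case $\ell=\infty$.** Use the sweep $y_0=x$, $y_i=(I+\lambda A_i)^{-1}y_{i-1}$, $x^+=y_N$, and argue as in [4, Lemma 3.8]. Writing $y_i=y_{i-1}-\lambda g_i$, we have
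$$\|y_i-u\|^2\le\|y_{i-1}-u\|^2-\lambda^2\|g_i\|^2-2\lambda\langle v_i,y_i-u\rangle+2\lambda\Delta_i.$$
Sum over $i$, substitute $y_i=x^++\lambda\sum_{j>i}g_j$ in the inner products, and complete the square in each $g_j$. This gives
$$\|x^+-u\|^2\le\|x-u\|^2-2\lambda\langle w,x^+-u\rangle+\lambda^2N^3V^2+2\lambda\sum_i\Delta_i.$$
With $\lambda=R/(V\sqrt n)$, the mean of $x_1,\dots,x_n$ satisfies (15).

**The case $\ell<\infty$.** Implied constants below depend only on $N$ and $D$. Choose $k_1,\dots,k_\ell$ with product at least $N$ and $\sum(k_j-1)\le D$. All of them are at least $2$, by minimality of $\ell$. Fix an integer $m\ge1$.

For $0\le j<\ell$, every nonempty set of at most $k_1\cdots k_j$ indices has, for every $h$, a block with
$$\text{width}\le1+\sum_{l\le j}(k_l-1),\qquad\text{length }O(m^{2^j-1}),\qquad\text{defect }O(m^{-2^j}). \tag{16}$$
This is clear for singletons, and hence for $j=0$. For the inductive step, split a larger set into at least two and at most $k_j$ parts, each of size at most $k_1\cdots k_{j-1}$. Then apply Lemma 3.2 with $m^{2^{j-1}}$ in place of $m$.

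Now split $\{1,\dots,N\}$ into $S_1,\dots,S_k$, with $2\le k\le k_\ell$, so that (16) applies to each part with $j=\ell-1$. Let $\theta$ be a common defect. Set
$$T=m^{2^{\ell-1}},\qquad h=R/V,\qquad h_1=h/(k-1),$$
so that $T\theta=O(1)$.

The outer iteration is Peaceman–Rachford splitting [9, Lions and Mercier] in a reduced product space [7, Campoy], with blocks replacing the reflections. Its variables $\zeta^2,\dots,\zeta^k$ all start at $x_0$. The iterate $x$ is their mean, as in the comment on $(S_2)$. One sweep has two stages.

1. Apply an $(S_1,h_1)$-block to $x$, obtaining $x^+$. Replace each $\zeta^j$ by $x^+-(\zeta^j-x)$.
2. For $j=2,\dots,k$, apply an $(S_j,h)$-block to $\zeta^j$.

Each call is an application along a vector $p$. The change of sign of the deviations $\zeta^j-x$ is an isometry fixing $e$, which we merge into the last round of the call. By Lemma 3.1, all rounds satisfy $(S_1)$ and $(S_2)$, and at most $\sum(k_j-1)\le D$ vectors are stored.

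Let $\mathcal E=\sum_{j\ge2}\|\zeta^j-u+hv_{S_j}\|^2$ before a sweep, and let $\mathcal E^+$ be its value afterwards. Let $\mathcal E'=\sum_{j\ge2}\|\zeta^j-u-hv_{S_j}\|^2$ between the two stages. Split the vectors in $\mathcal E$ and $\mathcal E'$ into their mean and their deviations. The deviations differ only in sign, so
$$\frac{\mathcal E'-\mathcal E}{k-1}=\|x^+-u+h_1v_{S_1}-h_1w\|^2-\|x-u-h_1v_{S_1}+h_1w\|^2.$$
Expand in $w$ and apply (13). Then apply (13) to each call in stage 2. We obtain
$$\mathcal E^+\le\mathcal E-4h\Big\langle w,\frac{x+x^+}2-u\Big\rangle+\theta h^2NV^2+4h\sum_i\Delta_i.$$

Initially $\mathcal E=O(R^2)$. Let $\bar x$ be the mean of the points $(x+x^+)/2$ over $T$ sweeps. Summation gives
$$\langle w,\bar x-u\rangle\le O(RV/T)+\sum_i\Delta_i.$$
The number of rounds is at most $c'm^{2^\ell-1}$, for some $c'=c'(N,D)$. If $n\ge c'$, take the largest $m$ for which this does not exceed $n$. Then $1/T=O(n^{-\alpha})$. If $n<c'$, output $x_0$ and use $\langle w,x_0-u\rangle\le NRV$. $\blacksquare$

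**Corollary 3.4.** *The method of Theorem 3.3 has the following properties.*

i) *$\operatorname{Gap}(\bar x)\le c_2RVn^{-\alpha}$ for all maximal monotone operators.*

ii) *$\operatorname{Err}(\bar x)\le c_2RVn^{-\alpha}$ for all convex $V$-Lipschitz functions $\Phi_i$.*

iii) *Let $\Psi$ be lower-semicontinuous and convex, with $\Psi=0$ on $C$ and $\Psi\ge\frac\vartheta2\operatorname{dist}(\cdot,C)^2$ for some $\vartheta>0$. If the method calls $\beta\partial\Psi$ in place of $\mathcal N_C$, the gap for (1) is at most $c_2RVn^{-\alpha}+V^2/(2\vartheta\beta)$.*

*Proof.* For i), take $v_i\in A_iu$, so that $\Delta_i=0$. For ii), take $v_i\in\partial\Phi_i(\bar x)$. Then (5) gives $\Delta_i\le\Phi_i(u)-\Phi_i(\bar x)+\langle v_i,\bar x-u\rangle$, and the inner products cancel in (15). For iii), if $v_N\in\mathcal N_C(u)$ and $\sigma_C$ is the support function of $C$, then (5) gives
$$\Delta_{\beta\partial\Psi}(u,v_N)\le\beta\big[\Psi^*(v_N/\beta)-\sigma_C(v_N/\beta)\big]\le\frac{V^2}{2\vartheta\beta}.\qquad\blacksquare$$

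The bracket is the one in hypothesis $(H_4)$ of [4]. Since $\alpha>1/2$ exactly when $N\le2^D$, Corollaries 2.4 and 3.4 also prove statement **C**.

## 4. Examples

### 4.1. The first exponents

The table lists the values of $N\ge 2$ for which each exponent is optimal.

| $D$ | $\alpha=1$ | $2/3$ | $4/7$ | $8/15$ | $1/2$ |
|---|---|---|---|---|---|
| 1 | 2 | – | – | – | $\ge3$ |
| 2 | 2–3 | 4 | – | – | $\ge5$ |
| 3 | 2–4 | 5–6 | 7–8 | – | $\ge9$ |
| 4 | 2–5 | 6–9 | 10–12 | 13–16 | $\ge17$ |

### 4.2. Projections and barycenters

Take $D=1$ and $N\ge3$. The stable methods include (2), the averaging of resolvents in [8, Lehdili and Lemaire], and relaxed projections with parameters in $[0,2]$. They also include Douglas–Rachford steps on pairs of operators.

However these steps are mixed or ordered, Theorem 2.3 shows that at least $c\varepsilon^{-2}$ rounds are needed to halve the distance from the origin to the intersection of the sets (8). Thus, as soon as $M\ge2$, none of these devices improves the order guaranteed by (2).

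### 4.3. Four operators and two vectors

For $S=\{1,2\}$, the block of Lemma 3.2 is explicit. Start from $(z^1,z^2)=(x,0)$. For $l=1,\dots,2m$, put $\phi_l=(l-\frac12)\pi/(2m)$. Take $A=A_1$ if $l$ is odd and $A=A_2$ if $l$ is even, and compute
$$a=z^1-z^2\cot\phi_l,\qquad y=\Big(I+\frac{2h\sin(\pi/(4m))}{\sin\phi_l}A\Big)^{-1}a,$$
$$z^1\leftarrow z^1+2\sin^2\phi_l\,(y-a),\qquad z^2\leftarrow z^2-\sin(2\phi_l)\,(y-a).$$
Return $x^+=z^1$.

Take $h=R/V$, and alternate this block with its analogue for $\{3,4\}$, each $m^2$ times. This uses $4m^3$ evaluations. The mean of the inputs and outputs of the first block has gap $O(RV/m^2)$. By Corollary 2.4, no stable method with two stored vectors has a better order.

## 5. Stability and robustness

### 5.1. Initial data and numerical errors

The faster methods keep the dissipation property on which [4, Section 5] is based.

**Proposition 5.1.** *For the method of Theorem 3.3, the map $x_0\mapsto\bar x$ is nonexpansive. If round $j$ is computed with an error of norm at most $\delta_j$ in $\mathcal H^D$, then (15) holds with the additional term $NV\sum_j\delta_j$.*

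*Proof.* The first claim follows from $(S_2)$, since the weights in $\bar x$ are fixed. By induction, each perturbed state is within $\sum_j\delta_j$ of the exact one. The same holds for the output, and $\|w\|\le NV$. $\blacksquare$

### 5.2. The lower bound needs stability

For minimization, one can smooth the functions and then accelerate, as in [18]. Consider the functions $\operatorname{dist}(\cdot,C_i)$, with $C_i$ given by (8). The sum of their Moreau envelopes of index $\lambda$ has an $(N/\lambda)$-Lipschitz gradient and is minimal at $u^*$. It differs from the original sum by at most $N\lambda/2$.

For a convex function with $L$-Lipschitz gradient and minimizer $u^*$, the accelerated gradient method has error at most $2L\|x_0-u^*\|^2/(n+1)^2$ after $n$ steps [5, Beck and Teboulle, Theorem 4.4]. With $x_0=0$ and $\lambda=2/(n+1)$, it follows that
$$\sum_i\operatorname{dist}(x_n,C_i)\le\frac{2N}{n+1}.$$
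By (12), the first coordinate of $x_n$ is at least $1/2$ when $n\ge4N/\varepsilon$.

In the variables $(x_j,x_j-x_{j-1})$, this method has the form (6) with $D=2$, and satisfies $(S_1)$ and $(S_3)$. So Theorem 2.3 fails without $(S_2)$ when $D=2$ and $N\ge4$. This agrees with the sensitivity of accelerated gradient methods to initial data, shown in [2, Attia and Koren]. The best rate for general monotone operators without $(S_2)$ is not determined here.
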